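# Optimal One-Pass Log-Determinant Maximization on IID and Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-determinant of a regularized kernel matrix is a standard objective for summarizing a data stream with $K$ items. Algorithms for iid streams treat it as a general submodular function, for which $1-1/e\approx0.632$ is the limit in small memory. We show that the limit for the log-determinant, in the worst case over kernels and scales, is $\rho=0.7862\ldots$, a constant given by the Marchenko–Pastur law.

For fixed $\varepsilon,\alpha>0$, our FrozenSieves algorithm reads an iid or randomly ordered stream of unknown length once, stores $O(K)$ items, and achieves the ratio $\rho-\varepsilon$ with probability $1-\alpha$. Concept drift that changes the item densities by a known bounded factor increases the memory but preserves the ratio. The algorithm uses kernel evaluations, and its final selection takes time exponential in $K$. A polynomial-time variant achieves $0.662-\varepsilon$.

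Conversely, beating $\rho$ by a constant on iid streams of length $n$ requires $n/\mathrm{polylog}(n)$ bits for suitable $K=\Theta(\log n)$, even with $K$ passes.

## 1 Introduction

Data summarization asks for a small, representative subset of a data set that is too large to store. A common measure of quality is the objective of the Informative Vector Machine (Lawrence et al., 2003). Given a ground set $V$ of $n$ items, a positive semidefinite kernel $k$ and a scale $a>0$, let

$$
f(S)=\log\det(I+a\Sigma_S),\qquad OPT=\max_{S\subseteq V,\ |S|\le K}f(S),
$$

where $\Sigma_S$ is the kernel matrix of $S$. Up to a factor $1/2$, this is the information gain of a Gaussian process. It is monotone and submodular.

For general monotone submodular functions, the best ratio achievable with one pass and small memory is $1/2$ in adversarial order (Feldman et al., 2020) and $1-1/e$ in random order (Liu et al., 2021). Buschjäger et al. (2020) argued that applications are better behaved than the worst case. They asked for a better ratio that holds with high probability on iid streams of unknown length and uses $O(K)$ memory. Their analysis concerns general submodular functions, but all of their experiments maximize the log-determinant. We determine the best possible ratio for that objective in that model.

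The answer involves the functions

$$
\omega(g)=g-1-\log g,\qquad \kappa_q(\lambda)=\min_{0<g\le1}\big[\log(1+g^q\lambda)+q\,\omega(g)\big]\quad(q=1,2)
$$

and the constants $\rho_q=\min_{\lambda>0}\kappa_q(\lambda)/\log(1+\lambda)$. We write $\kappa=\kappa_1$ and $\rho=\rho_1$. Then $\rho=0.7862\ldots$, attained at $\lambda^*\approx7.196$, and $\rho_2=0.6620\ldots$ (Appendix B). The value $\kappa(\lambda)$ is the mean of $\log(1+\lambda x)$ under the Marchenko–Pastur law for square matrices (Verdú & Shamai, 1999). Thus $\rho$ compares $K$ random directions in $\mathbb R^K$ with $K$ orthogonal ones.

We say that a random ordering of $V$ has *drift at most* $\Gamma$ if exchanging two items changes the probability of an order by a factor of at most $\Gamma$. A uniformly random order has $\Gamma=1$. So does an iid stream, after we condition on the items drawn and treat repeated draws as distinct items. Independent items whose densities satisfy $p_s\le Cp_t$ for all times $s,t$ have drift at most $C^2$.

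We prove three results.

- FrozenSieves achieves $\rho-\varepsilon$ with probability $1-\alpha$ in one pass, for every kernel and scale, on streams with drift at most a given $\Gamma$. For fixed $\varepsilon,\alpha,\Gamma$ it stores $O(K)$ items. It needs neither $n$ nor an estimate of $OPT$. It ends with an exhaustive search among the stored items.
- If a convex program replaces that search, the algorithm runs in polynomial time and achieves $\rho_2-\varepsilon$. For small $\varepsilon$, this still exceeds $1-1/e$.
- The constant $\rho$ is optimal in small memory, whatever the running time. The lower bound holds for iid streams, for a normalized kernel at any scale $a\ge7.2$, and for multiple passes.

Section 2 reviews earlier work. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

**Table 1.** Guarantees for maximizing $f$ under the constraint $|S|\le K$. Accuracy, confidence and drift parameters are treated as constants. The first three rows hold for all monotone submodular functions.

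| Algorithm | Ratio | Stored items | Stream | Polynomial time |
|---|---|---|---|---|
| Greedy (Nemhauser et al., 1978) | $1-1/e$ | $K$ | $K$ passes | yes |
| SieveStreaming++ (Kazemi et al., 2019) | $1/2-\varepsilon$ | $O(K)$ | any order | yes |
| Liu et al. (2021) | $1-1/e-\varepsilon$ in expectation | $O(K)$ | random order | yes |
| FrozenSieves, convex selection | $0.662-\varepsilon$ with prob. $1-\alpha$ | $O(K)$ | drift $\le\Gamma$ | yes |
| FrozenSieves, exhaustive selection | $0.786-\varepsilon$ with prob. $1-\alpha$ | $O(K)$ | drift $\le\Gamma$ | except the last step |

## 2 Related Work

SieveStreaming (Badanidiyuru et al., 2014) maintains one summary for each threshold in a geometric grid and achieves $1/2-\varepsilon$. Kazemi et al. (2019) reduce its memory to $O(K/\varepsilon)$ by observing that sieves with high thresholds hold few items. We use both ideas.

Norouzi-Fard et al. (2018) first beat $1/2$ in random order. Agrawal et al. (2019) and Liu et al. (2021) approach $1-1/e$ in expectation, and the latter prove a matching memory lower bound. Abdi et al. (2026) approach $1-1/e$ with irrevocable decisions as $K\to\infty$.

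ThreeSieves (Buschjäger et al., 2020) uses a run of rejections as evidence that few future items will pass its threshold. Our use of the stream's randomness is in the same spirit. We do not use its stated guarantee of $(1-\varepsilon)(1-1/e)$, which fails as written. For an additive function with frequent items of value $1/2$ and rare items of value $1$, its rule accepts the first $K$ items and obtains about half the optimum of a long stream.

For the log-determinant, Sviridenko et al. (2017) give an offline ratio that depends on the largest eigenvalue and tends to $1-1/e$ as that eigenvalue grows. Reddy et al. (2021) give random-order guarantees that also depend on the spectrum. Core-sets approximate determinants within $\tilde O(K)^K$ (Indyk et al., 2020). This is an additive error of order $K\log K$ in $f$, whereas $OPT=O(K)$ for a normalized kernel at a fixed scale. We know of no published small-memory algorithm whose ratio exceeds $1-1/e$ by a constant for all kernels.

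Several of our tools are classical. The weighted sieves use a variant of Wynn's (1970) step for D-optimal design. Learning a test on a sample and storing its violators goes back to Clarkson (1995). Stopping a learner at a random time is due to Helmbold & Warmuth (1995). Our rounding adapts the sampling and conditional expectations of Nikolov (2015) and a coefficient bound of Gurvits (2008). The lower bound follows the use of set disjointness by McGregor & Vu (2019) and Liu et al. (2021).

## 3 The FrozenSieves Algorithm

We identify each item with a feature vector $v$, scaled so that inner products equal $a$ times the kernel. For a set $S$, non-negative weights $y$ and a matrix $X\succeq0$, write

$$
M_S=\sum_{v\in S}vv^\top,\qquad M_y=\sum_v y_v\,vv^\top,\qquad |y|=\sum_v y_v,\qquad F(X)=\log\det(I+X).
$$

Then $f(S)=F(M_S)$. The function $F$ is monotone and concave, and the *gain*

$$
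\Delta(v\mid X)=F(X+vv^\top)-F(X)=\log\big(1+v^\top(I+X)^{-1}v\big)
$$

is non-increasing in $X$. The feature vectors are needed only for the analysis, since $F(M_y)$ can be computed from the kernel matrix of the support of $y$.

The idea is to learn a weighted summary $y$ on a short prefix and freeze it. Afterwards we store the items whose gain with respect to $M_y$ is large. Optimal items that are stored can be used directly. The remaining optimal items will be replaced by items from $y$. The difficulty is that $y$ may overlap with the stored optimal items, which had not arrived when it was chosen. The next lemma bounds the effect of any such overlap. Here $\operatorname{tr}\kappa(M)$ is the sum of $\kappa$ over the eigenvalues of $M$.

**Lemma 1.** *For all $M,Y\succeq0$,*

$$
F(M+Y)-\operatorname{tr}\big(Y(I+Y)^{-1}\big)\ \ge\ \operatorname{tr}\kappa(M)\ \ge\ \rho\,F(M).
$$

*Proof.* Let $\lambda_j$ and $b_j$ be the eigenvalues of $M$ and $Y$, both in decreasing order. Fiedler's (1971) inequality for the positive semidefinite matrices $I+M$ and $Y$ states that $\det(I+M+Y)\ge\prod_j(1+\lambda_j+b_j)$. With $g_j=1/(1+b_j)$ we have

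$$
\log(1+\lambda_j+b_j)-\frac{b_j}{1+b_j}=\log(1+g_j\lambda_j)+\omega(g_j)\ge\kappa(\lambda_j)\ge\rho\log(1+\lambda_j).
$$

Summing over $j$ proves the lemma. ∎

We also need to turn weights into a set of distinct items. Let $\sigma_j(X)$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $X$, and put

$$
\Phi_r(X)=\sum_{j=0}^{r}\frac{r!}{(r-j)!}\,\sigma_j(X).
$$

**Lemma 2.** *Let $r\ge1$ be an integer. The function $\log\Phi_r$ is concave on positive semidefinite matrices. Given items $P$ and weights $x\in[0,1]^P$ with $|x|\le r$, one can find in polynomial time a set $S\subseteq P$ with $|S|\le r$ and*

$$
F(M_S)\ \ge\ \log\Phi_r(M_x/r)\ \ge\ \inf_{0<w\le1}\big[F(wM_x)+r\,\omega(w)\big].
$$

The proof is in Appendix A.

The algorithm uses the parameters

$$
\delta=\frac\varepsilon5,\qquad c=\frac{\delta^2}{6},\qquad \eta=\frac{\alpha\delta}{2\Gamma},
$$

$$
B=\Big\lceil\frac K{c\delta}\Big\rceil,\qquad N=\Big\lceil B\Big(2+\log_{1+\delta}\frac1{c\delta}\Big)\Big\rceil,\qquad N'=\Big\lceil\frac{8\Gamma N}{\alpha\eta}\Big\rceil.
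$$

There is one *sieve* for each threshold $\theta\in\{(1+\delta)^j:j\in\mathbb Z\}$. It holds items with weights $y$, is initially empty, and has *profit*

$$
L_\theta(y)=F(M_y)-(e^\theta-1)|y|.
$$

An item $v$ *passes* the sieve if $\Delta(v\mid M_y)>(1+\delta)\theta$. A sieve is *full* once it holds $B$ items. Empty sieves take no storage, and the single value $f(\{v\})$ decides which of them $v$ passes.

A *snapshot* is a frozen copy of all sieves that have not been deleted, together with an initially empty buffer. The *score* of a later item is the largest threshold of a non-full sieve in the snapshot that the item passes, or $0$ if there is none.

**Algorithm 1: FrozenSieves**

1. For $i=0,1,\ldots$, let $t_i$ be uniform in $\{2^i,\ldots,2^{i+1}-1\}$, drawn when needed. Set $m\gets0$.
2. When the $t$-th item $v$ arrives:
   1. If $t\le2/\eta$, store $v$ permanently.
   2. Offer $v$ to the buffer of each snapshot. A buffer keeps the $N'$ items of highest score.
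   3. Set $m\gets\max\{m,f(\{v\})\}$. Delete all sieves with $\theta<\delta m/K$.
   4. In each remaining non-full sieve that $v$ passes, insert $v$ with weight $\delta e^{-\theta}/3$. Then replace $y$ by $sy$, where $s$ maximizes $L_\theta(sy)$ over $[0,1]$.
   5. While the sizes of the sieves sum to more than $N$, delete the sieve of lowest threshold.
   6. If $t=t_i$, take snapshot $i$. Discard every snapshot $j$ with $t\ge2^{j+2}/\eta$.
3. Let $W$ be the set of all stored items. Use one of two selections:
   - *Exhaustive:* return the best subset of $W$ of size at most $K$.
   - *Convex:* maximize $\log\Phi_K(M_x/K)$ over $x\in[0,1]^W$ with $|x|\le K$, up to additive error $\delta m$. Round $x$ by Lemma 2.

Deleting a sieve is permanent and does not affect its copies in snapshots. Running times count kernel evaluations and operations on real numbers. They may depend polynomially on the bit length of the kernel values.

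**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1)$, $\Gamma\ge1$ and $K\ge2$. For every positive semidefinite kernel, every $a>0$ and every stream with drift at most $\Gamma$, the following hold. The hidden constants depend only on $\varepsilon,\alpha,\Gamma$ and are polynomial in $1/\varepsilon,1/\alpha,\Gamma$.*

- *FrozenSieves makes one pass without knowing $n$. It stores $O(K)$ items and numbers and evaluates $O(\log K)$ gains per item.*
- *With exhaustive selection, which takes $2^{O(K)}$ evaluations of $f$, its output satisfies $f(S)\ge(\rho-\varepsilon)OPT$ with probability at least $1-\alpha$.*
- *With convex selection, it runs in polynomial time and its output satisfies $f(S)\ge(\rho_2-\varepsilon)OPT$ with probability at least $1-\alpha$.*

*Proof.* We may assume $OPT>0$.

**Step 1: Invariants of a sieve.** We claim that a sieve with threshold $\theta$ and $u$ items satisfies

$$
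y_v\le e^{-\theta-1},\qquad L_\theta(y)\ge c\,\theta u,\qquad (e^\theta-1)|y|\le\operatorname{tr}\big(M_y(I+M_y)^{-1}\big). \tag{1}
$$

The first inequality holds at insertion, and weights never increase.

For the second, consider an insertion with weight $\beta=\delta e^{-\theta}/3$. Put $z=\beta(e^\theta-1)=\frac\delta3(1-e^{-\theta})$, so that $z\le1/3$ and $z^2\le\delta^2\theta/9$. Since the item passes, $\ell=v^\top(I+M_y)^{-1}v$ exceeds $e^{(1+\delta)\theta}-1$. Hence $\beta\ell\ge z+\frac\delta3(e^{\delta\theta}-1)$, and the profit increases by

$$
\log(1+\beta\ell)-z\ \ge\ \log(1+z)-z+\log\Big(1+\frac\delta4\big(e^{\delta\theta}-1\big)\Big)\ \ge\ -\frac{z^2}2+\frac{\delta^2\theta}4\ \ge\ c\,\theta+\frac{\delta^2\theta}{36}.
$$

The middle inequality uses concavity of the logarithm. Rescaling does not decrease the profit.

For the third, note that $s\mapsto L_\theta(sy)$ is concave, zero at $s=0$ and positive at $s=1$. Its derivative at the maximizer is therefore non-negative. Multiplying this derivative by $s$ gives the third inequality for the weights $sy$.

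The derivative is also non-negative below the maximizer. It thus suffices to approximate the maximizer from below by bisection, losing at most the spare profit $\delta^2\theta/36$.

**Step 2: Memory.** At most $3+\log_2(1/\eta)$ snapshots are retained at any time, and each holds at most $N+N'$ items. Non-empty sieves have thresholds in $[\delta m/K,m]$, so there are $O(\delta^{-1}\log(K/\delta))$ of them. The same count applies to each snapshot. This proves the first property.

Call a sieve *relevant* if $\theta\ge\theta_0:=\delta\,OPT/K$. We show that relevant sieves receive at most $N$ insertions in total.

A sieve with $u\le K$ items satisfies $OPT\ge F(M_y)\ge c\theta u$ by (1). If $\theta>OPT/(cK)$, it therefore never reaches $K$ items and holds at most $OPT/(c\theta)$. Summing a geometric series, these sieves together hold at most $2K/\delta\le B$ items. There are at most $1+\log_{1+\delta}(1/(c\delta))$ other relevant sieves, each with at most $B$ items. The total is at most $N$.

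Since also $m\le OPT$, no relevant sieve is ever deleted.

**Step 3: A good snapshot.** If $n\le2/\eta$, every item is stored and exhaustive selection is exact. For convex selection, apply Lemma 2 to the indicator vector of an optimal set $O^*$. As $M_{O^*}$ has rank at most $K$, the program has value at least $\operatorname{tr}\kappa(M_{O^*})\ge\rho\,OPT$, which suffices.

Now let $n>2/\eta$ and choose $i\ge0$ with $\eta n/4<2^i\le\eta n/2$. Snapshot $i$ is taken before time $\eta n$ and still exists at time $n$.

Let $Z_t$ be the number of unseen items that pass some relevant non-full sieve in its state after $t$ items. Given the first $t$ items, an unseen item is at most $\Gamma$ times as likely to occupy any later position as position $t+1$. It therefore comes next with probability at least $1/(\Gamma n)$. Item $t+1$ thus causes an insertion into a relevant sieve with conditional probability at least $Z_t/(\Gamma n)$.

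By Step 2, $\sum_t\mathbb E Z_t\le\Gamma nN$. The sieves evolve independently of $t_i$, so

$$
\mathbb E Z_{t_i}\le\frac{\Gamma nN}{2^i}\le\frac{4\Gamma N}{\eta}.
$$

By Markov's inequality, $Z_{t_i}\le N'$ with probability at least $1-\alpha/2$. In that case the buffer keeps every later item of score at least $\theta_0$.

Next, fix an ordering of $O^*$ and let $d_v$ be the gain of $v$ with respect to its predecessors. These gains sum to $OPT$, and $f(O)\ge\sum_{v\in O}d_v$ for every $O\subseteq O^*$ by submodularity. Let $O$ consist of the items of $O^*$ that arrive after time $t_i$. An item occupies any given position with probability at most $\Gamma/n$. Hence $\mathbb E[OPT-f(O)]\le\Gamma\eta\,OPT$. With probability at least $1-\alpha/2$ we therefore have

$$
f(O)\ge(1-\delta)\,OPT. \tag{2}
$$

Assume from now on that both events occur. Let $A$ be the part of $O$ in the buffer of snapshot $i$, let $R=O\setminus A$, and put $r=K-|A|\ge|R|$. Let $P$ be the set of items in the sieves of this snapshot. Then $P\cap O=\emptyset$, and no item of $R$ passes a relevant non-full sieve of the snapshot. If $r=0$, then $A=O^*$ is stored and we finish as in the case $n\le2/\eta$. So let $r\ge1$.

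**Step 4: Replacing the rejected items.** Fix $\mu\in(0,1]$ and put

$$
T_\mu=\operatorname{tr}\kappa(\mu M_A+M_R)-3\delta\,OPT.
$$

Since $\kappa(\lambda)\le\log(1+\lambda)$, we have $T_\mu\le OPT$. We claim that for every real $\theta\ge0$ there is $y\in[0,e^{-\theta-1}]^P$ with

$$
F(\mu M_A+M_y)-(e^\theta-1)|y|+r\theta\ \ge\ T_\mu. \tag{3}
$$

If $r\theta\ge OPT$, take $y=0$. Otherwise, let $\theta'$ be the smallest grid threshold that is at least $\max\{\theta,\theta_0\}$, and let $y$ be the weights of its sieve in the snapshot. These weights lie in the required range by (1).

If that sieve is full, the left side of (3) is at least $L_{\theta'}(y)\ge c\theta_0B\ge OPT$.

If it is not full, no item of $R$ passes it. Since gains are non-increasing,

$$
F(\mu M_A+M_y)+r(1+\delta)\theta'\ \ge\ F(\mu M_A+M_R+M_y).
$$

The third inequality of (1), the bound $\theta\le\theta'$ and Lemma 1 now give

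$$
F(\mu M_A+M_y)-(e^\theta-1)|y|+r(1+\delta)\theta'\ \ge\ \operatorname{tr}\kappa(\mu M_A+M_R).
$$

Finally, $r\theta<OPT$ and $r\theta_0\le\delta\,OPT$ imply

$$
r(1+\delta)\theta'-r\theta\ \le\ r\big[(1+\delta)^2\max\{\theta,\theta_0\}-\theta\big]\ \le\ 3\delta\,OPT.
$$

This proves (3).

**Step 5: Enforcing the budget.** Let $\mathcal X=\{x\in[0,1]^P:|x|\le r\}$. We claim that for all $\mu,w\in(0,1]$,

$$
\max_{x\in\mathcal X}F(\mu M_A+wM_x)+r\,\omega(w)\ \ge\ T_\mu. \tag{4}
$$

Substitute $y=wx$ and dualize the constraint $|y|\le wr$. The objective is concave and the constraint is strictly feasible. Hence, for some multiplier $\nu\ge0$, the left side of (4) equals

$$
\max_{y\in[0,w]^P}\big[F(\mu M_A+M_y)-\nu|y|\big]+r\big[w(1+\nu)-1-\log w\big].
$$

Choose $\theta=\max\{\log(1+\nu),\,-1-\log w\}\ge0$. Then $e^{-\theta-1}\le w$ and $\nu\le e^\theta-1$. The last bracket is at least $\theta$, because $w(1+\nu)-1$ is at least both $\log(w(1+\nu))$ and $-1$. The weights from (3) therefore prove (4).

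**Step 6: Exhaustive selection.** Take $\mu=1$. The function $F(M_A+wM_x)+r\omega(w)$ is continuous and concave in $x$. It is convex in $\log w$, because $\omega$ is and because the determinant is a polynomial in $w$ with non-negative coefficients. Since $\mathcal X$ is compact and convex, the minimax theorem gives a single $x\in\mathcal X$ for which this function is at least $T_1$ for all $w$.

Apply Lemma 2 to this $x$ and the vectors $(I+M_A)^{-1/2}v$, $v\in P$. It yields $S'\subseteq P$ with $|S'|\le r$ and $f(A\cup S')\ge T_1$. The set $A\cup S'$ is stored and has at most $K$ items. By Lemma 1 and (2),

$$
f(A\cup S')\ \ge\ \rho f(O)-3\delta\,OPT\ \ge\ (\rho-4\delta)\,OPT.
$$

**Step 7: Convex selection.** Take $\mu=w$ in (4) and give the items of $A$ weight one. For every $w\in(0,1]$,

$$
\max_{x\in[0,1]^W,\ |x|\le K}F(wM_x)+K\omega(w)\ \ge\ \operatorname{tr}\kappa(wM_A+M_R)+|A|\,\omega(w)-3\delta\,OPT. \tag{5}
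$$

Let $\lambda_j$ be the non-zero eigenvalues of $M_O$. Since $wM_O\preceq wM_A+M_R\preceq M_O$, the non-zero eigenvalues of the middle matrix are $w_j\lambda_j$ with $w_j\in[w,1]$. By the Cauchy–Binet formula, their product is a polynomial in $w$ of degree at most $|A|$ with non-negative coefficients. Thus $\prod_jw_j\ge w^{|A|}$.

The function $\omega$ is convex in $\log w$ and vanishes at $1$. For $w<1$ this gives $\omega(w_j)\le\omega(w)\log w_j/\log w$. Hence $\sum_j\omega(w_j)\le|A|\,\omega(w)$, which also holds for $w=1$.

Moreover, $\omega(g)+\omega(w_j)\ge2\omega(\sqrt{gw_j})$ for all $g\in(0,1]$, so $\kappa(w_j\lambda_j)+\omega(w_j)\ge\kappa_2(\lambda_j)$. The right side of (5) is therefore at least

$$
\rho_2f(O)-3\delta\,OPT\ \ge\ (\rho_2-4\delta)\,OPT.
$$

As in Step 6, a single $x$ achieves this bound for all $w$. By Lemma 2, the program in the algorithm has at least this value. Its objective is concave and is computed from a characteristic polynomial, so the ellipsoid method solves it in polynomial time. The optimization error is at most $\delta m\le\delta\,OPT$, and rounding loses nothing. ∎

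The randomness of the stream enters only in Step 3. Drift makes the prefix less informative, and the algorithm compensates with an earlier snapshot and a larger buffer. This is why $\Gamma$ does not affect the ratio.

## 4 A Matching Lower Bound

We hide an orthonormal basis among random unit vectors. Without the basis, no summary is substantially better than a random one, and detecting the basis takes a large amount of memory.

In this section, memory is the number of bits carried from one item to the next. Computation is unlimited. At the end, the algorithm must output at most $K$ of the stream's items from its memory.

**Theorem 2.** *Fix $0<\lambda\le a$ and $\varepsilon>0$. There is a constant $C$ such that the following holds whenever $n\ge2$ is a multiple of $K^5$ and $K\ge C\log n$. Let items be unit vectors in $\mathbb R^K$, specified with $O(\log K)$ bits per coordinate, with the normalized kernel*

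$$
k(u,u')=1-\frac\lambda a+\frac\lambda a\langle u,u'\rangle.
$$

*Suppose that a randomized algorithm makes $p$ passes over $n$ iid items and, for every item distribution, achieves*

$$
f(S)\ge\Big(\frac{\kappa(\lambda)}{\log(1+\lambda)}+\varepsilon\Big)OPT
$$

*with probability at least $\varepsilon$. Then it uses $\Omega\big(n/(pK^9)\big)$ bits of memory.*

*Proof.* We use two known results.

- *Concentration* (Ledoux, 2001, Chapter 5). An $L$-Lipschitz function of independent uniform points on the unit sphere of $\mathbb R^K$, in the Euclidean product metric, exceeds its mean by $s$ with probability at most $\exp(-c_0Ks^2/L^2)$. Here $c_0>0$ is absolute.
- *Disjointness* (Gronemeier, 2009). Let $h$ players hold subsets of $\{1,\ldots,b\}$. The sets are either pairwise disjoint, or all share one element and are otherwise disjoint. Deciding which case holds with small constant error takes $\Omega(b/h)$ bits of communication, even with public randomness.

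Below, $o(1)$ refers to $K\to\infty$. A large $C$ forces $K$ to be large.

Put $G(S)=F(\lambda\sum_{u\in S}uu^\top)$. As a function of the $K\times K$ matrix $U$ whose columns are the items, it has gradient $2\lambda(I+\lambda UU^\top)^{-1}U$. The singular values of this gradient are at most $\sqrt\lambda$, so $G$ is $\sqrt{\lambda K}$-Lipschitz.

Rounding each item to within distance $1/K$ therefore changes $G$ by $O(1)$. The constant part of the kernel has rank one and adds at most $\log(1+aK)$. We may thus work with exact vectors and with $G$ in place of $f$, at an additive error of $O(\log K)$.

**Uniform streams.** Suppose all items are uniform on the sphere. For a fixed set $S$ of $K$ positions, identity (6) in Appendix A gives $\mathbb E\,e^{G(S)}=\Phi_K(\lambda I/K)$. Keeping one term of the series (7) at $z=Kg$ gives

$$
\frac{(Kg)^K}{K!}\,\Phi_K(\lambda I/K)\le e^{Kg}(1+g\lambda)^K.
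$$

Optimizing $g$ and using Stirling's formula and Jensen's inequality, we obtain $\mathbb E\,G(S)\le K\kappa(\lambda)+O(\log K)$.

Let $\zeta=\varepsilon\log(1+\lambda)/3$. By concentration, $G(S)$ exceeds its mean by $\zeta K$ with probability at most $\exp(-c_0\zeta^2K^2/\lambda)$. There are at most $n^K$ sets $S$. For large $C$, with probability $1-o(1)$ every feasible summary therefore has

$$
f(S)\le H:=K\big(\kappa(\lambda)+2\zeta\big).
$$

**Planted streams.** For an orthogonal matrix $Q$, define a distribution $D_Q$ as follows. With probability $K^2/n$, the item is *planted* and is a uniformly chosen column of $Q$. Otherwise it is uniform on the sphere.

Every column appears in the stream with probability at least $1-Ke^{-K}$. In that case $OPT\ge K\log(1+\lambda)-O(\log K)$. The algorithm therefore returns $f(S)>H$ with probability at least $\varepsilon-o(1)$.

Split the stream into $K^5$ blocks of length $b=n/K^5$, and put $h=2K^2$. Let $\mathcal E$ be the event that there are at most $h$ planted positions and that they lie in distinct blocks. Their number is binomial with mean $K^2$, and the expected number of pairs sharing a block is at most $1/(2K)$. Hence $\Pr[\mathcal E]=1-o(1)$.

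**Reduction.** Given a disjointness instance, the $h$ players publicly draw independent uniformly random orthogonal matrices $Q_1,\ldots,Q_b$. They also draw a set of planted positions conditioned on $\mathcal E$.

Player $j$ fills the $j$-th block that contains a planted position, if there is one. For each element $i$ of her set, she takes a random column of $Q_i$. She pads the block with fresh uniform vectors and shuffles it uniformly. All other blocks consist of fresh uniform vectors.

An element held by only one player contributes at most one vector, which is uniform and independent of the others. In the disjoint case, the stream is therefore iid uniform. If all sets share $i$, then given $Q_i$, the stream has the law of $n$ draws from $D_{Q_i}$ conditioned on $\mathcal E$.

The players simulate the algorithm by passing on its memory $O(ph)$ times. They report an intersection if $f(S)>H$. This happens with probability $o(1)$ in the disjoint case and at least $\varepsilon-o(1)$ in the other. Thus $O(1/\varepsilon)$ repetitions solve disjointness, and the memory is $\Omega(\varepsilon b/(ph^2))=\Omega(n/(pK^9))$. ∎

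For $a\ge7.2$ we may take $\lambda=\lambda^*$, which matches Theorem 1. With $K=\Theta(\log n)$ and $p\le K$, the bound is $n/\mathrm{polylog}(n)$. It also applies to algorithms whose expected ratio is at least $\rho+2\varepsilon$, since they achieve $\rho+\varepsilon$ with probability at least $\varepsilon$.

## 5 Conclusion

On iid and random-order streams, the optimal small-memory ratio for log-determinant maximization is $\rho=0.7862\ldots$ in the worst case over kernels and scales, when the time for the final selection is unrestricted. One pass and $O(K)$ stored items approach this ratio with any fixed confidence, also under bounded drift and without knowledge of the stream length.

Three questions remain open. The best one-pass, small-memory ratio in polynomial time lies between $0.662$ and $\rho$. For normalized kernels at the scale $a=1$ used by Buschjäger et al. (2020), our bounds leave the interval from $\rho$ to $\kappa(1)/\log2=0.8374\ldots$, and the lower bound does not cover the RBF kernel. Finally, FrozenSieves stores a large constant multiple of $K$ items and postpones its choice. We do not know the best ratio for algorithms that keep a single summary and decide irrevocably.

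## Appendix

### A. Proof of Lemma 2

Let $\xi_1,\ldots,\xi_r$ be iid vectors with $\mathbb E\,\xi_1\xi_1^\top=X$. By the Cauchy–Binet formula, the expected Gram determinant of $j$ of them is $j!\,\sigma_j(X)$. Expanding into principal minors gives

$$
\mathbb E\det\Big(I+\sum_{t=1}^r\xi_t\xi_t^\top\Big)=\Phi_r(X). \tag{6}
$$

Comparing coefficients gives

$$
e^z\det(I+zX)=\sum_{j\ge0}\frac{z^j}{j!}\,\Phi_j(X). \tag{7}
$$

**Concavity.** Pad $X$ with zeros to a $D\times D$ matrix. Then $\sigma_r(I+DX)=\sum_j\binom{D-j}{r-j}D^j\sigma_j(X)$, so

$$
\Phi_r(X)=\lim_{D\to\infty}\sigma_r(I+DX)\Big/\binom Dr.
$$

The function $\sigma_r^{1/r}$ is concave on positive semidefinite matrices (Gårding, 1959). By Newton's inequalities, $\sigma_r/\binom Dr$ is log-concave in $r$. Passing to the limit, $\Phi_r(X)$ is log-concave in $X$ for fixed $r$, and in $r$ for fixed $X$.

**The second inequality.** Let $X=M_x/r$ and $w=\Phi_r(X)/\Phi_{r+1}(X)\in(0,1]$. Log-concavity in $r$ gives $\Phi_j(X)\le\Phi_r(X)\,w^{r-j}$ for all $j\ge0$. Setting $z=rw$ in (7) yields

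$$
e^{rw}\det(I+wM_x)\le\Phi_r(X)\,w^re^r.
$$

Equivalently, $\log\Phi_r(X)\ge F(wM_x)+r\omega(w)$.

**The first inequality.** Identity (6) permits repeated items, so it does not directly give a set. Add dummy zero vectors so that $x/r$ extends to a probability vector $p$ with all entries at most $1/r$. We show by induction on $r$ that some set $S$ of at most $r$ distinct items has $\det(I+M_S)\ge\Phi_r(M_p)$. The dummies are then dropped. For $r=1$, take the longest vector in the support.

Let $r\ge2$. The derivatives of $\Phi_r(M_p)$ in the directions $\mathbf 1_v-p$ average to zero under $p$. Choose $v$ in the support for which this derivative is non-negative. Let $p'$ be $p$ conditioned on not drawing $v$. Its entries are at most $1/(r-1)$. Define

$$
h(s,t)=\Phi_r\big(sM_{p'}+t\,vv^\top\big),\qquad \phi(t)=h(1-t,t).
$$

The polynomial $h$ has non-negative coefficients, is affine in $t$, and is log-concave on the positive quadrant. We have $\phi(p_v)=\Phi_r(M_p)$ and $\phi'(p_v)\ge0$. By log-concavity, $\phi'\ge0$ on $[0,p_v]$.

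At a point $(1-t,t)$ with $0<t\le p_v$, we thus have $0\le h_s\le h_t$. Write $h_s=\gamma h_t$ with $\gamma\in[0,1]$. The derivative of $h$ in the direction $(-1,\gamma)$ vanishes. By log-concavity, the second derivative in that direction, $h_{ss}-2\gamma h_{st}$, is non-positive. Since $h_{st}\ge0$, it follows that $\phi''=h_{ss}-2h_{st}\le0$. Therefore

$$
\Phi_r(M_p)\le\phi(0)+p_v\phi'(0)\le\phi(0)+\phi'(0)/r.
$$

By (6), $\phi(t)=\sum_j\binom rjt^j(1-t)^{r-j}E_j$, where $E_j$ is the expected determinant for $j$ copies of $v$ and $r-j$ draws from $p'$. Hence

$$
\phi(0)+\phi'(0)/r=E_1=(1+\|v\|^2)\,\Phi_{r-1}(JM_{p'}J),\qquad J=(I+vv^\top)^{-1/2}.
$$

Apply the induction hypothesis to the vectors $Jv'$, $v'\ne v$, with weights $p'$, and add $v$ to the resulting set. This proves the claim.

For an efficient implementation, compute $E_1$ for every $v$ in the support and choose the largest. The Gram matrix of the vectors $Jv'$ is a Schur complement, and $\Phi_{r-1}$ is obtained from a characteristic polynomial. Each of the $r$ steps therefore takes polynomial time. ∎

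### B. The Constants

The expression defining $\kappa_q(\lambda)$ is convex in $\log g$. Its minimizer satisfies $\lambda=(1-g)/g^{q+1}$, which gives

$$
\frac{\kappa_q(\lambda)}{\log(1+\lambda)}=\frac{(q+1)\log(1/g)-q(1-g)}{(q+1)\log(1/g)+\log(1-g+g^{q+1})}.
$$

The derivative of $\kappa_q$ with respect to $\log(1+\lambda)$ is $1-g+g^{q+1}$. As $\lambda$ grows, this slope first decreases from $1$ and then increases towards $1$. The displayed ratio is the running average of the slope. It therefore has a unique minimum, at the point where it equals the slope.

Solving this equation for $q=1$ gives $g\approx0.3097$, $\lambda^*\approx7.196$ and $\rho=0.7862\ldots$. For $q=2$ it gives $g\approx0.4037$ and $\rho_2=0.6620\ldots$.
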